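# A Phase Transition near $p=n^2$ for Two-Sample Mean Tests of Compositional Data under a Covariance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean tests for high-dimensional compositional data are often designed for Gaussian log-abundances and then justified under moment conditions. We ask whether every signal pattern detectable in the Gaussian model remains detectable when only an upper bound on the covariance is known. In the worst case over patterns, the answer changes when the dimension $p$ passes the square of the sample size, up to logarithmic factors. Suppose that $m$ Gaussian observations per group suffice. If $p=o(m^2)$, then $(1+o(1))m$ observations suffice under the covariance bound, with error probabilities asymptotically at most doubled. If $p=m^{2+t}$ with $t>0$, some patterns require $m^{1+t/6-o(1)}$ observations, even for pairwise independent coordinates of unit variance, and none requires more than order $m^{1+t/4}$. In a larger polynomial dimension, a polynomial loss persists under any fixed number of directional moments. The lower bounds apply to all tests and are built from polynomials over finite fields.

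## 1 Introduction

Microbiome studies often compare two groups through the relative abundances of many taxa. The log-ratio approach of Aitchison (1982) turns this comparison into a test about a high-dimensional mean vector. Neither the pattern of the mean difference nor the distribution of the log-abundances is known in advance.

Much work addresses these two uncertainties. Quadratic-type tests (Chen and Qin, 2010) target dense differences, and maximum-type tests (Cai et al., 2014; Cao et al., 2018) target sparse ones. Power enhancement (Fan et al., 2015) enlarges the set of detectable signals by joining such components. Li et al. (2024) combined the two types for compositional data. They replaced Gaussianity and pseudo-independence by moment conditions, and allowed the dimension to be nearly exponential in the sample size.

Their power guarantee covers one dense and one sparse family of signals. It is natural to hope that further components could recover any other signal that Gaussian data would reveal. Several results support this hope. Gaussian approximation over rectangles holds in nearly exponential dimension (Chernozhukov et al., 2017). A finite covariance permits Euclidean mean estimation at the Gaussian rate (Catoni, 2012; Lugosi and Mendelson, 2019). For regular independent noise and sufficiently dilute signals, a broad class of tests performs as in a Gaussian model (Kunisky, 2024).

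In this work, we determine, up to logarithms, the dimensions in which the hope is correct under a known covariance bound. Let $m$ be a sample size per group that suffices for Gaussian data.

1. Any Gaussian test can be converted into a test that needs only the covariance bound and uses order $m+m^{1/2}p^{1/4}$ observations. Its error probabilities are at most doubled, up to an arbitrarily small additive term (Theorem 1).
2. Once $p/\{m^2(\log p)^{16}\}\to\infty$, some sets of signals cannot be detected with $O(m)$ observations. When $p/m^2$ is a positive power of $p$, the loss is at least $(p/m^2)^{1/6-o(1)}$ (Theorem 2). The same signals are detected from $m$ observations if the coordinates are independent. Weakening independence to pairwise independence causes the loss.
3. Under all the assumptions of Li et al. (2024), some sets of signals cannot be detected with $p^c$ observations, for a small constant $c>0$, although one Gaussian observation per group detects them (Theorem 3).

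The lower bounds are the main contribution. Earlier separations between Gaussian and heavy-tailed mean problems use very few observations. Comminges et al. (2021) study a single observation of a sparse vector, and the non-Gaussian lower bound of Aden-Ali et al. (2026) for norm estimation error requires $\log p$ to be at least of the order of the sample size. To our knowledge, no earlier result gives a polynomial loss in sample size for mean testing in polynomial dimension, or identifies the critical dimension.

Our constructions borrow from coding theory. Restricting a polynomial to random lines is the device of Beaver and Feigenbaum (1990), which underlies locally decodable codes (Katz and Trevisan, 2000). Holmgren and Wein (2021) and Mao (2026) used algebraic codes for a different statistical purpose, namely to refute predictions about computationally efficient tests.

Section 2 describes the test and the unfavorable noise, Section 3 states the results, and Section 4 concludes. The supplement contains all proofs.

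## 2 Methodology

### 2.1 Mean Tests for Compositional Data

For group $k\in\{1,2\}$, let $\delta_1^{(k)},\delta_2^{(k)},\ldots\in\mathbb R^p$ be i.i.d. log-basis vectors with mean $\nu^{(k)}$ and covariance $\Omega^{(k)}$. The groups are independent and of equal size. We observe the compositions proportional to $\exp(\delta_i^{(k)})$, or equivalently their centered log-ratios
$$X_i=G\delta_i^{(1)},\qquad Y_i=G\delta_i^{(2)},\qquad G=I_p-p^{-1}1_p1_p^\top .$$
Put $\mu=G(\nu^{(1)}-\nu^{(2)})$. For an arbitrary set $\mathcal A$ of vectors orthogonal to $1_p$, consider
$$H_0:\mu=0\qquad\text{versus}\qquad H_1:\mu\in\mathcal A .$$
We call $\mathcal A$ *detectable with error $\gamma$ from $n$ observations* in a model if some test, possibly randomized, uses $n$ compositions per group and has both error probabilities at most $\gamma$ throughout the model.

Let the columns of $Q$ form an orthonormal basis of $1_p^\perp$, and set
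$$Z_i=Q^\top(X_i-Y_i)/\sqrt2,\qquad \theta=EZ_i=Q^\top\mu/\sqrt2 .$$
Our benchmark is the *Gaussian model* $\delta_i^{(k)}\sim N(\nu^{(k)},I_p)$ with $m$ observations per group. There the average $\bar Z\sim N(\theta,I/m)$ is sufficient in the submodel $\nu^{(1)}=-\nu^{(2)}=\mu/2$. Thus detectability in the Gaussian model is always achieved by a test $\phi(\bar Z)$ with values in $[0,1]$. We write $F(\theta)$ for its power function.

### 2.2 A Power-Enhanced Conversion of a Gaussian Test

Fix $\varepsilon\in(0,1]$. Let $D=\lfloor\varepsilon n/6\rfloor$, $R^2=\varepsilon^3n/(336m)$ and $(n)_j=n!/(n-j)!$. Define
$$U=\sum_{j=0}^D\frac1{(n)_j}\sum_{i_1<\dots<i_j}\nabla^jF(0)[Z_{i_1},\dots,Z_{i_j}],\qquad T=\frac{\sum_{i\ne i'}Z_i^\top Z_{i'}}{n(n-1)}.$$
The statistic $U$ is unbiased for the degree-$D$ Taylor polynomial of the Gaussian power function. The statistic $T$ is the paired version of that of Chen and Qin (2010). The converted test rejects with probability
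$$\Psi=\max\left\{\frac{U^2}{U^2+(1-U)^2},\ I(T>R^2/2)\right\}.\tag{2.1}$$
Its first component handles $\|\theta\|\le R$, and its second handles all larger signals.

The ingredients are known. Unbiased estimation of an approximating polynomial is standard (Cai and Low, 2011). Zhou et al. (2021), building on Hoeffding (1948), use the fact that the variance of such U-statistics depends on the noise only through its covariance. The last step follows the principle of Fan et al. (2015).

### 2.3 An Unfavorable Noise Distribution

Let $q\ge2$ be a power of two and $\mathbb F$ the field with $q$ elements. For integers $a\ge1$ and $h\ge2a+1$, put
$$d=q^h,\qquad r=q^a,\qquad \sigma=\frac{r-1}{d-1},\qquad \tau=\frac{\sigma d}{r}\in[1-1/r,\,1].$$
A *flat* is an $a$-dimensional affine subspace of $\mathbb F^h$. Let $L$ be a uniformly random flat, and let $B$ be an independent Bernoulli$(\tau)$ variable. For a sign vector $s\in\{\pm1\}^d$ indexed by $\mathbb F^h$, define
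$$V^s_z=B\,s_z\,I(z\in L),\qquad z\in\mathbb F^h.\tag{2.2}$$

The flat contains a given point with probability $r/d$, and two given points with probability $r(r-1)/\{d(d-1)\}$. Multiplying by $\tau$ gives $\sigma$ and $\sigma^2$. Hence the coordinates of $V^s$ are pairwise independent, and
$$EV^s=\sigma s,\qquad \operatorname{Cov}(V^s)=\sigma(1-\sigma)I_d.\tag{2.3}$$

After standardization the mean has squared length about $r$, so a Gaussian observation with this mean carries information of order $r$. We will take $s$ to encode a polynomial of low degree. The $r$ signs shown by $V^s$ then carry only about $\sqrt r$ bits, up to logarithms.

## 3 Theoretical Properties

We compare four models. Each condition is imposed on both groups.

**Assumption A.** $\Omega^{(k)}\preceq I_p$.

**Assumption B.** The coordinates of $\delta^{(k)}$ are independent, with variances at most one.

**Assumption C.** The coordinates of $\delta^{(k)}$ are pairwise independent, with variances equal to one.

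**Assumption D$(K,\eta)$.** $\Omega^{(k)}=I_p$ and $\delta^{(k)}=\zeta+W$, where $\zeta$ is centered Gaussian, $W$ is independent of $\zeta$, and
$$\max_j|W_j|\le1,\qquad \sup_{\|v\|=1}\{E|v^\top(W-EW)|^K\}^{1/K}\le\eta .$$

**Remark 1.** Each of Assumptions B, C and D implies Assumption A. Under Assumption A the two covariances may be unknown, unequal and singular. Any other known positive definite bound reduces to this case by whitening the log-ratios.

We begin with the upper bound.

**Theorem 1 (Conversion of Gaussian Tests).** *For $\varepsilon,\gamma\in(0,1]$ there is a constant $C=C(\varepsilon,\gamma)$ with the following property. Suppose that*
$$n\ge\max\{(1+\varepsilon)m,\ Cm^{1/2}p^{1/4}\}.$$
*Then, for every Gaussian test $\phi$ and all laws satisfying Assumption A, the test (2.1) satisfies*
$$E\Psi\le2F(0)+\gamma\quad\text{if }\mu=0,\qquad 1-E\Psi\le2\{1-F(\theta)\}+\gamma\quad\text{for every }\mu .$$

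The second term in the sample size dominates when $p\gg m^2$. Our main result shows that a loss in this range is unavoidable, apart from logarithmic factors.

**Theorem 2 (Failure beyond the Critical Dimension).** *For every integer $a\ge1$ there is $c_a>0$ with the following property. Suppose that $p\ge3$ and*
$$1\le m\le n\le c_a\,m\left(\frac p{m^2}\right)^{a/(6a+2)}(\log p)^{-(a+1)}.\tag{3.1}$$
*Then there is a finite set $\mathcal A$ such that:*

*(i) Under Assumption B, and hence in the Gaussian model, $\mathcal A$ is detectable with error $1/p$ from $m$ observations.*

*(ii) Consider any test based on $n$ observations per group that has level $\alpha$ whenever the groups have the same law satisfying Assumption C. Its power is at most $\alpha+1/\log p$ at some pair of laws satisfying Assumption C with $\mu\in\mathcal A$.*

**Remark 2.** Part (ii) holds even if the test sees the log-basis. It requires validity only for identically distributed groups, so it covers permutation tests. The covariance is exactly $I_p$, so covariance estimation plays no role.

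To combine the two theorems, define $n^*(m,p)$ as the least $n$ with the following property. Every set detectable with error $0.01$ from $m$ Gaussian observations is detectable with error $0.05$ from $n$ observations under Assumption A.

**Corollary 1 (Phase Transition).** *Let $m\to\infty$.*

*(i) If $p=o(m^2)$, then $n^*\le(1+o(1))m$. If $p=O(m^2)$, then $n^*=O(m)$.*

*(ii) If $p/\{m^2(\log p)^{16}\}\to\infty$, then $n^*/m\to\infty$.*

*(iii) If $p=m^{2+t+o(1)}$ with $t>0$ fixed, then $m^{t/6-o(1)}\le n^*/m\le m^{t/4+o(1)}$.*

The upper bounds follow from Theorem 1 with $\gamma=0.03$. Part (ii) is Theorem 2 with $a=1$. The lower bound in (iii) follows by applying Theorem 2 for each fixed $a$ and letting $a$ increase.

We next show that a polynomial loss survives any fixed number of moments.

**Theorem 3 (Failure for Nearly Gaussian Data).** *For every even $K\ge4$ there is $c=c(K)>0$ such that, for all sufficiently large $p$, some finite set $\mathcal A$ has the following properties:*

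*(i) In the Gaussian model, $\mathcal A$ is detectable with error $1/p$ from one observation per group.*

*(ii) Consider any test based on $n=\lfloor p^c\rfloor$ observations per group that has level $\alpha$ whenever the groups have the same law satisfying Assumption D$(K,p^{-c})$. Its power is at most $\alpha+p^{-c}$ at some pair of such laws with $\mu\in\mathcal A$.*

**Remark 3.** These laws meet Assumptions 1–4 of Li et al. (2024). The fourth-moment condition holds with $K_4=2$ by the triangle inequality. Also $E\max_j|\delta_j^{(k)}|^3=O\{(\log p)^{3/2}\}$ and $(\log p)^{10}=o(n)$. The covariance is the identity, and the groups are balanced. There is no conflict with their power theorem, which concerns its own dense and sparse families. Theorem 3 shows that, under their assumptions, no added component can extend that guarantee to every set of signals detectable with Gaussian data.

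**Remark 4.** Theorem 2 does not depend on heavy marginal tails. Its Gaussian detectability statement and its lower bound also hold for laws with covariance $I_p$ whose coordinates are Gaussian plus a term bounded by $2(p/m^2)^{1/6}$. Near the critical dimension this bound is polylogarithmic. The argument is at the end of Section S.4.

Both lower bounds come from the next result. Write $E_{s,s'}$ for expectation when the groups consist of $n$ independent copies of $V^s$ and of $V^{s'}$.

**Proposition 1.** *In the setting of Section 2.3, let $u$ be an integer with $2\le u\le q$ and $4nh^a\le u^{h-2a}$. There is a nonempty set $\mathcal S\subset\{\pm1\}^d$ with*
$$\log|\mathcal S|\le3n(3u)^a(\log_2d)^{a+1}\tag{3.2}$$
*such that every test $\psi$ satisfies*
$$\min_{s\in\mathcal S}E_{s,-s}\psi\le\max_{s\in\{\pm1\}^d}E_{s,s}\psi+\frac{4n^2r^2}{d}+\frac1{\sqrt d}.\tag{3.3}$$

**Remark 5.** The term $n^2r^2/d$ accounts for intersections between the sampled flats. It is small when $nr\ll\sqrt d$. This is also the range in which a signal of squared length $r$ lies below the null fluctuations of the quadratic-type statistic. That coincidence is why the upper and lower bounds share the critical exponent two.

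## 4 Conclusion

Under a known covariance bound, the Gaussian sample size is a valid guide for every two-sample mean detection problem as long as the dimension is at most of the order of its square. A polylogarithmic factor beyond that point, it is no longer a valid guide, whatever test is used. Guarantees in nearly exponential dimension under finitely many moments must therefore use the structure of the signals or more information about the dependence.

These are worst-case statements about exactly observed compositions. The hard signals are algebraic, and the test (2.1) is not claimed to be computationally efficient. Two questions remain open. We have not determined the exact exponent of the loss, which lies between $1/6$ and $1/4$ as a power of $p/m^2$. Under an added directional fourth-moment bound, we have shown only that the critical exponent is finite and at least two.

## Supplement: Proofs

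### S.1 Proof of Theorem 1

Assumption A gives $\operatorname{Cov}(Z_i)\preceq I$. For an entire function $H$ and $x>0$, define
$$\|H\|_{\theta,x}^2=\sum_{j\ge0}\frac{\|\nabla^jH(\theta)\|^2}{j!\,x^j},$$
where tensors carry the Frobenius norm. This quantity decreases in $x$.

The power function $F$ is entire. Up to scaling, its derivatives at $\theta$ are the Hermite coefficients of $\phi$ under $N(\theta,I/m)$. Parseval's identity gives
$$\|F\|_{\theta,m}^2=E_\theta\phi^2\le F(\theta),\qquad \|1-F\|_{\theta,m}^2\le1-F(\theta).\tag{S.1}$$

Let $F_D$ be the degree-$D$ Taylor polynomial of $F$ at zero. Set $m_1=(1+\varepsilon/3)m$ and $m_2=(1+2\varepsilon/3)m$.

*Step 1: second moments.* Substitute $Z_i=\theta+e_i$ in $U$. The identity $\binom{n-j}{l}/(n)_{j+l}=1/\{l!\,(n)_j\}$ gives
$$U=\sum_{j=0}^D\frac1{(n)_j}\sum_{i_1<\dots<i_j}\nabla^jF_D(\theta)[e_{i_1},\dots,e_{i_j}].$$
Terms with different index sets are orthogonal. Each multilinear form has second moment at most $\|\nabla^jF_D(\theta)\|^2$. Moreover $(n)_j\ge m_2^j$ for $j\le D$, because $n-D\ge(1-\varepsilon/6)(1+\varepsilon)m\ge m_2$. Therefore
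$$EU^2\le\|F_D\|_{\theta,m_2}^2,\qquad E(1-U)^2\le\|1-F_D\|_{\theta,m_2}^2.\tag{S.2}$$

*Step 2: truncation.* Put $H=F-F_D$ and $\lambda=1/m_1-1/m_2\ge\varepsilon/(7m)$. Taylor expansion at zero and the Cauchy–Schwarz inequality give
$$\|\nabla^jH(\theta)\|^2\le e^{\|\theta\|^2/\lambda}\sum_{l\ge0}\frac{\lambda^l}{l!}\|\nabla^{j+l}H(0)\|^2.$$
Divide by $j!\,m_2^j$, sum over $j$, and apply the binomial theorem. Using (S.1) at zero, we obtain
$$\|H\|_{\theta,m_2}^2\le e^{\|\theta\|^2/\lambda}\|H\|_{0,m_1}^2\le e^{\|\theta\|^2/\lambda}\Big(\frac m{m_1}\Big)^{D+1}\le\exp\Big(\frac{7m\|\theta\|^2}{\varepsilon}-\frac{\varepsilon^2n}{24}\Big).$$
Thus $\|H\|_{\theta,m_2}\le\eta_n:=e^{-\varepsilon^2n/96}$ whenever $\|\theta\|\le R$.

Let $\psi_0$ be the first component of (2.1). Its denominator is at least $1/2$, so $\psi_0\le2U^2$ and $1-\psi_0\le2(1-U)^2$. For $\|\theta\|\le R$, (S.1), (S.2) and the triangle inequality yield
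$$E\psi_0\le2F(\theta)+6\eta_n,\qquad 1-E\psi_0\le2\{1-F(\theta)\}+6\eta_n.\tag{S.3}$$

*Step 3: large signals.* We have $ET=\|\theta\|^2$ and $\operatorname{Var}(T)\le4p/n^2+4\|\theta\|^2/n$. By Chebyshev's inequality, the test $I(T>R^2/2)$ errs with probability at most
$$\frac{16p}{(nR^2)^2}+\frac{16}{nR^2}$$
both when $\theta=0$ and when $\|\theta\|\ge R$. Now $nR^2\ge\varepsilon^3C^2\sqrt p/336$ and $n\ge C$. For large $C$, this error bound and $6\eta_n$ are each at most $\gamma/2$. Together with (S.3), this proves the theorem. ∎

### S.2 Proof of Proposition 1

We use the following case of Theorem 3.1.1 of Talagrand (1995). Let $P$ be a product probability on a finite product space, and let $A$ be an event. Define
$$\rho_A(x)=\min_{y,y'\in A}\#\{j:x_j\notin\{y_j,y_j'\}\}.$$
Then
$$P(\rho_A\ge w)\le2^{-w}P(A)^{-2}.\tag{S.4}$$

Put $N=2n$, $\ell=\log_2d$ and $\kappa=2u\ell$. Note that $h\le\ell$ and $N\le d$. Let $\mathcal P$ be the space of polynomials over $\mathbb F$ in $h$ variables with total degree at most $\kappa$.

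**Lemma 1.** *Let $L_1,\dots,L_N$ be independent uniform flats. With probability at least $1-N^2r^2/d$, for each $i$ there is $g_i\in\mathcal P$ that equals one on $L_i$ and zero on every other $L_j$.*

*Proof.* It suffices to treat $i=1$ and then take a union bound. Put $t=h(u-1)$. Call $(L_2,\dots,L_N)$ *good* if some polynomial of degree at most $t$ equals one on $L_1$ and zero on the other flats.

*Step 1: a tuple is good with probability at least $1/2$.* This step is a version of the closure bound of Nie and Wang (2015).

Condition on $L_2,\dots,L_N$ and on the direction space of $L_1$. Let $\pi:\mathbb F^h\to\mathbb F^{h-a}$ be a linear surjection with that space as its kernel. Then $\pi(L_1)$ is a uniformly random point.

For $y\in\mathbb F^{h-a}$, let $\mathrm{ev}_y$ denote evaluation at $y$ on polynomials of degree at most $t$. Let $\mathcal E$ be the span of the functionals $\mathrm{ev}_y$ with $y\in\bigcup_{j\ge2}\pi(L_j)$. Each $\pi(L_j)$ is an affine subspace of dimension at most $a$, so
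$$\dim\mathcal E\le N(t+1)^a\le N(hu)^a.$$
Put $\mathcal Y=\{y:\mathrm{ev}_y\in\mathcal E\}$. If $\pi(L_1)\notin\mathcal Y$, some polynomial of degree at most $t$ equals one at $\pi(L_1)$ and vanishes on all the other $\pi(L_j)$. Composing it with $\pi$ shows that the tuple is good.

Let $\Gamma\subset\mathbb F^{h-a}$ be a product grid with $u$ values in each coordinate. By Lagrange interpolation, the evaluations at the points of any translate of $\Gamma$ are linearly independent. Each translate therefore contains at most $\dim\mathcal E$ points of $\mathcal Y$. Averaging over translates gives
$$\frac{|\mathcal Y|}{q^{h-a}}\le\frac{N(hu)^a}{u^{h-a}}\le\frac12 .$$
So the tuple is good with probability at least $1/2$. By affine invariance, the same holds conditionally on any value of $L_1$.

*Step 2: amplification.* Condition on $L_1$ and apply (S.4) to the good tuples, with $w=2\ell$. Except with probability $4d^{-2}$, there are two good tuples that between them contain all but fewer than $2\ell$ of the flats $L_2,\dots,L_N$. The product of their two polynomials equals one on $L_1$ and vanishes on the flats so covered.

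If a remaining flat $L_j$ is disjoint from $L_1$, then the point $\pi(L_1)$ lies outside the affine subspace $\pi(L_j)$. Hence some affine function equals one on $L_1$ and zero on $L_j$. Multiplying by these functions gives $g_1$, whose degree is at most $2t+2\ell\le\kappa$.

Two independent flats meet with probability at most $r^2/d$. The total failure probability is thus at most $4Nd^{-2}+\binom N2r^2/d\le N^2r^2/d$. ∎

We now prove the proposition. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character, and fix $\omega$ with $\chi(\omega)=-1$. For $f\in\mathcal P$, put $s(f)_z=\chi(f(z))$, so that $s(f+\omega)=-s(f)$.

Consider enlarged data consisting of the flats $L_i$, the variables $B_i$, and one $\mathbb F$-valued function on each flat. Under $P_f^0$, all these functions are restrictions of $f$. Under $P_f^1$, the first $n$ are restrictions of $f$ and the last $n$ are restrictions of $f+\omega$. The samples in (3.3), with $s=s(f)$, are a fixed function of the enlarged data. Let $\bar P^0$ and $\bar P^1$ be the averages of these laws over uniform $f\in\mathcal P$.

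Fix flats for which the conclusion of Lemma 1 holds. The translation $f\mapsto f+\omega\sum_{i>n}g_i$ preserves the uniform law on $\mathcal P$. It adds $\omega$ to the last $n$ restrictions and leaves the first $n$ unchanged. Hence
$$\mathrm{TV}(\bar P^0,\bar P^1)\le4n^2r^2/d.\tag{S.5}$$

We finally replace $\mathcal P$ by a short list, as in the soft covering argument of Wyner (1975). Given the flats, the $N$ restrictions take at most $J=q^{N(\kappa+1)^a}$ joint values. Draw $f_1,\dots,f_M$ independently and uniformly from $\mathcal P$, where $M=Jd$.

By the Cauchy–Schwarz inequality, the empirical law of $M$ draws from a distribution on $J$ points has expected total variation error at most $\sqrt{J/M}$. Apply this conditionally on the flats and then average. Some fixed list therefore satisfies
$$\mathrm{TV}\Big(M^{-1}\sum_{l=1}^MP^1_{f_l},\ \bar P^1\Big)\le d^{-1/2}.\tag{S.6}$$
Take $\mathcal S=\{s(f_l):l\le M\}$. Inequalities (S.5) and (S.6) imply (3.3). Also
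$$\log M=2n(\kappa+1)^a\log q+\log d\le3n(3u\ell)^a\ell,$$
which gives (3.2). ∎

### S.3 Proof of Theorem 2

Here $C_a$ denotes constants depending only on $a$.

*Step 1: parameters.* By (3.1), taking $c_a$ small forces $p/m^2$ to be as large as needed. Let $q$ be the largest power of two with $q^{3a+1}\le p/m^2$. Let $h$ be the largest integer with $2q^h\le p$. Then
$$h\ge3a\ge2a+1,\qquad d>\frac p{2q}\ge\frac{m^2r^3}2,\qquad d^2>\frac p2 .$$
Condition (3.1) therefore gives
$$n(\log p)^{a+1}\le2^{a/2}c_a\,m\sqrt r\le2^{(a+1)/2}c_a\,\frac{\sqrt d}{r}.\tag{S.7}$$

Choose $u=\lceil\sqrt q\rceil$. Since $u^{h-2a}\ge\sqrt d/r$ and $h\le\log_2p$, Proposition 1 applies when $c_a$ is small. By (S.7), the additive error in (3.3) is then at most $1/\log p$. Moreover, (3.2) and (S.7) give
$$\log|\mathcal S|+\log p\le C_an\sqrt r(\log p)^{a+1}\le C_ac_a\,mr .$$
Put $n_B=\lfloor mr/130\rfloor$. Decreasing $c_a$ if necessary, we obtain
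$$|\mathcal S|\,2^{-n_B}\le1/p.\tag{S.8}$$

*Step 2: the lower bound.* Let $W^s=V^s/\sqrt{\sigma(1-\sigma)}$. By (2.3), its mean is $bs$, where
$$b=\Big(\frac{r-1}{d-r}\Big)^{1/2}\le1,\qquad db^2\ge r/2 .$$
Append $p-d$ independent standard normal coordinates to $W^s$. The resulting log-basis satisfies Assumption C. Define
$$\mathcal A=\{G(2bs,0_{p-d}):s\in\mathcal S\}.$$
The pair $(s,s)$ gives identically distributed groups, and the pair $(s,-s)$ with $s\in\mathcal S$ gives $\mu\in\mathcal A$. Any test of these log-basis vectors is a randomized test of the vectors (2.2). Part (ii) follows from (3.3).

*Step 3: detection under Assumption B.* For $i\le m$ and $j\le d$, set
$$\Delta_{ij}=(X_{ij}-X_{i,d+j})-(Y_{ij}-Y_{i,d+j}).$$
The centering cancels in these contrasts. They are therefore independent, with variances at most four. Their means are zero under $H_0$, and $2bs_j$ at the alternative indexed by $s$.

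Since $mdb^2/65\ge n_B$, we can choose $n_B$ disjoint blocks of index pairs $(i,j)$, each of size $\lceil64/b^2\rceil$. Reject if, for some $s\in\mathcal S$, more than half of the block averages of $s_j\Delta_{ij}$ exceed $b$.

For fixed $s$, a block average differs from its mean by at least $b$ with probability at most $1/16$. At least half of the blocks do so with probability at most $2^{n_B}16^{-n_B/2}=2^{-n_B}$. By (S.8), both error probabilities are at most $1/p$. ∎

### S.4 Proof of Theorem 3

Take $a=K^2+2K$ and $h=2a+1$, so that $d=qr^2$.

**Lemma 2.** *For every sign vector $s$ and every $v\in\mathbb R^d$ with $\|v\|\le1$,*
$$\{E|v^\top(V^s-EV^s)|^K\}^{1/K}\le4q^{-2}.$$

*Proof.* Write $v_zs_z=\bar w+w(z)$, where $\sum_zw(z)=0$. Then $\|w\|\le1$, $|\bar w|\le d^{-1/2}$, and
$$v^\top(V^s-EV^s)=B\sum_{z\in L}w(z)+(B-\tau)r\bar w .$$
Since $r|\bar w|\le1$ and $E|B-\tau|^K\le1-\tau\le1/r$, the second term has $L_K$ norm at most $q^{-2}$.

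Let $A:\mathbb F^a\to\mathbb F^h$ be a uniformly random affine map. It is injective with probability at least $1-r/d\ge1/2$, and conditionally on this its image is a uniform flat. As $K$ is even,
$$E\Big\{\sum_{z\in L}w(z)\Big\}^K\le2\sum_{x_1,\dots,x_K\in\mathbb F^a}E\prod_{i=1}^Kw(Ax_i).\tag{S.9}$$
Affinely independent points have independent uniform images, so such tuples contribute zero.

Consider any other tuple. Relabel it so that $x_1,\dots,x_\rho$ is a maximal affinely independent subfamily, where $1\le\rho<K$. We may assume that $x_1$ has a nonzero coefficient in the affine expansion of $x_{\rho+1}$. Given $Ax_2,\dots,Ax_\rho$, both $Ax_1$ and $Ax_{\rho+1}$ are then uniform. The Cauchy–Schwarz inequality bounds the conditional mean of $|w(Ax_1)w(Ax_{\rho+1})|$ by $1/d$.

Also $E|w(Ax_i)|\le d^{-1/2}$ and $|w|\le1$. The tuple thus contributes at most $d^{-(\rho+1)/2}\le r^{-\rho-1}$ in absolute value.

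There are at most $2^K$ choices of positions for the subfamily, and at most $r^\rho q^{K^2}$ tuples for each choice. So (S.9) is at most $2^{K+1}q^{K^2}/r=2^{K+1}q^{-2K}$. The triangle inequality completes the proof. ∎

Let $q$ be the largest power of two with $2q^{2a+2}\le p$, and put $c=1/\{2(2a+2)^2\}$. For large $p$, we have $n=\lfloor p^c\rfloor\le q^{1/(2a+2)}$. Proposition 1 applies with $u=4nh^a\le q$. The additive error in (3.3) is $4n^2/q+d^{-1/2}\le p^{-c}$, and
$$\log|\mathcal S|\le C_K\,n^{a+1}(\log q)^{a+1}=o(q).\tag{S.10}$$

Take the Sylvester–Hadamard matrix whose order is the largest power of two not exceeding $p$. Select $d$ nonconstant columns, normalize them, and pad them with zeros. This gives a $p\times d$ matrix $O$ with
$$O^\top O=I_d,\qquad O^\top1_p=0,\qquad \max_{j,z}|O_{jz}|\le\sqrt{2/p}.$$
Use the log-basis
$$\delta^s=qOV^s+\zeta,\qquad \zeta\sim N\big(0,\ I_p-q^2\sigma(1-\sigma)OO^\top\big),$$
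with $\zeta$ independent of $V^s$. This is well defined because $q^2\sigma\le q/r\le1$.

The covariance of $\delta^s$ is $I_p$ by (2.3). Every coordinate of $qOV^s$ is at most $qr\sqrt{2/p}\le1$ in absolute value. By Lemma 2, its centered projections on unit vectors have $L_K$ norm at most $4/q\le p^{-c}$. Thus Assumption D$(K,p^{-c})$ holds.

Set $\mathcal A=\{2q\sigma Os:s\in\mathcal S\}$. The law of $\zeta$ does not depend on $s$, so (3.3) proves part (ii).

For part (i), note that $\sigma\ge r/(2d)$. Hence every $v\in\mathcal A$ has $\|v\|^2=4q^2\sigma^2d\ge q$. Reject if $v^\top(X_1-Y_1)>\|v\|^2/2$ for some $v\in\mathcal A$. In the Gaussian model this projection has variance $2\|v\|^2$. Both error probabilities are therefore at most $|\mathcal S|e^{-q/16}$, which is at most $1/p$ for large $p$ by (S.10). ∎

*Verification of Remark 4.* Use the parameters of Section S.3. Since $2d\le p$, a matrix $O$ as above exists. Take the log-basis $OW^s+\zeta$ with independent $\zeta\sim N(0,I_p-OO^\top)$, and let $\mathcal A=\{2bOs:s\in\mathcal S\}$. The covariance is $I_p$, and the coordinates of $OW^s$ are bounded by $2\sqrt r\le2(p/m^2)^{1/6}$. The lower bound again follows from (3.3). Every $v\in\mathcal A$ has $\|v\|^2\ge2r$. Applied to the means of $m$ Gaussian observations per group, the preceding test has errors at most $|\mathcal S|e^{-mr/8}\le1/p$, by (S.8). ∎
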